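# Which Intention-to-Treat Tests Can Compliance Data Improve? A Zero–One Law under Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized experiments with noncompliance, the hypothesis of no effect is usually tested without using the treatment actually received. We ask when such an intention-to-treat test can be improved for free, in the sense that a test using compliance data has the same level, never has less power, and sometimes has more. We compare limiting power functions under weak instruments, for continuous outcomes and complier densities that are positive and bounded on the quantile scale. Tests based on a convex quadratic form in the two-sample empirical process, such as the Anderson–Darling test, cannot be improved. Every other test can. When there are no always-takers, its power at some alternative can be raised from nearly the level to nearly one, with no loss anywhere. For the Kolmogorov–Smirnov test the same holds under two-sided noncompliance, given a known bound on the overlap of always-takers and never-takers. The improved test is then strictly more powerful at every local alternative, though possibly by very little. Finally, when these two classes overlap, the full binomial likelihood ratio test does not dominate its simple version, which ignores compliance.

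## 1 Introduction

In a randomized encouragement design one observes an assignment $Z$, a treatment $D$ and an outcome $Y$. Under the instrumental variable (IV) assumptions of Angrist et al. (1996), the two potential outcome distributions of the compliers are equal exactly when $Y$ has the same distribution in both arms. Any two-sample test is therefore a test of no effect. Abadie (2002) recommended the Kolmogorov–Smirnov (KS) test for this purpose. Such intention-to-treat (ITT) tests discard $D$, and Rubin (1998) argued that this wastes power. Tests that use $D$ have since been studied by Loh and Richardson (2013) and Forastiere et al. (2018), among others.

Lee et al. (2016) introduced a binomial likelihood ratio test (BLRT) in two versions. The full version uses $D$ and the simple version does not. For a fixed instrument, both are asymptotically equivalent to the Anderson–Darling (AD) test. In simulations with weak instruments, however, the full version had more power than the simple version, and its bootstrap calibration also had more power than the KS test. This suggests a question that does not seem to have been asked. *When the instrument is weak, which ITT tests can compliance data improve at some alternatives without losing power at any other?*

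In this paper we answer the question for limiting power, when the share of compliers is of order $n^{-1/2}$, the outcome is continuous, and the complier densities are positive and bounded on the quantile scale. Call a test *quadratic* if it rejects for large values of a convex quadratic form in the two-sample empirical process. Quadratic tests cannot be improved at all (Theorem 1). All other tests can, and in the absence of always-takers the gain at some alternative can be made arbitrarily close to $1-\alpha$ (Theorem 2).

With always-takers, the compliance data remain noisy in the limit, and some non-quadratic tests survive. The KS test does not. Given a known overlap bound, we construct a test that is strictly more powerful at every local alternative, and whose largest gain is again close to $1-\alpha$ (Theorem 3). No test that ignores $D$ can improve on the KS test, so this gain comes from the compliance data. By contrast, under overlap the full BLRT must either over-reject or lose to the simple version somewhere (Theorem 4).

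The reason is that the total variation distance between the outcome distributions of the two arms is at most the share of compliers. The first stage therefore bounds the size of the ITT effect. The KS test owes its admissibility to arbitrarily large effects, which a weak first stage rules out. Quadratic tests are optimal against infinitesimal effects, which remain possible.

Section 2 sets up the model and reviews related work. Section 3 gives the zero–one law, Section 4 treats two-sided noncompliance, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Framework and Review

### 2.1 Assumptions and the Weak Instrument Model

We observe independent copies $(Z_i,D_i,Y_i)$, $i\le n$, with $Z_i$ and $D_i$ binary. Let $\phi_z=\mathbb P(Z=z)\in(0,1)$ be fixed and put $N=n\phi_0\phi_1$. Arm $z$ has size $n_z$, empirical law $\bar P_z$ of $(D,Y)$, and empirical outcome distribution function $\bar F_z$.

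**Assumption 1.** There is no interference, $Z$ is independent of the potential treatments and outcomes, $Z$ affects $Y$ only through $D$, and there are no defiers.

A *baseline* is a population of always-takers and never-takers with a continuous outcome distribution $H$. We describe outcomes on the quantile scale, so that $H$ is uniform on $[0,1]$. None of our constructions uses knowledge of $H$. Let $e(y)$ be the baseline probability of being an always-taker given $Y=y$, and put $p(1,y)=e(y)$ and $p(0,y)=1-e(y)$. The case $e\equiv0$ is one-sided noncompliance, the setting of Rubin (1998).

**Assumption 2.** Given $Z=z$, the pair $(D,Y)$ has density
$$
f_z(d,y)=p(d,y)\{1+N^{-1/2}s(d,y)\}+N^{-1/2}\,\mathbf 1\{d=z\}\,a_z(y). \tag{1}
$$
Here $s,a_0,a_1$ are bounded, $a_0$ and $a_1$ are positive almost everywhere, and $\int a_0=\int a_1=-\sum_d\int ps=:\lambda$.

Thus the share of compliers is $\lambda/\sqrt N$, and their potential outcomes have densities $a_0/\lambda$ and $a_1/\lambda$. The nuisance parameter $s$ perturbs the other two classes. Write $\vartheta=(s,a_0,a_1)$ and $\mu=a_1-a_0$. We call $\vartheta$ a *null* if $\mu=0$ and an *alternative* otherwise.

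### 2.2 Intention-to-Treat Tests: Definitions and Earlier Work

Let $X_n$ be the piecewise linear function with $X_n(0)=0$ and
$$
X_n(j/n)=\sqrt{n_0n_1/n}\,\{\bar F_1(Y_{(j)})-\bar F_0(Y_{(j)})\}.
$$
Under $\vartheta$ it converges weakly to $X(t)=B(t)+\int_0^t\mu$, where $B$ is a Brownian bridge. Write $P_\mu$ and $E_\mu$ for the law of $X$ and its expectation. For $h$ in the space $L_2^0$ of square-integrable functions on $[0,1]$ with mean zero, put $\xi(h)=\int h\,dX$. Then $\xi(h)\sim N(\langle h,\mu\rangle,\|h\|^2)$ and $dP_\mu/dP_0=\exp\{\xi(\mu)-\|\mu\|^2/2\}$. Tests may be randomized, so they take values in $[0,1]$.

**Definition 1.** A sequence $\psi_n$ of tests using only $(Z_i,Y_i)_{i\le n}$ is an *ITT test with limit* $\psi=\psi(X)$ if $\mathbb E_\vartheta\psi_n\to E_\mu\psi$ for every baseline and every $\vartheta$. Throughout, $E_0\psi=\alpha\in(0,1)$.

For example, $\psi(X_n)$ has limit $\psi$ whenever $\psi$ is almost surely continuous.

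**Definition 2.** A sequence $\varphi_n$ of tests using all the data *dominates* $\psi_n$ at the baseline $e$ if
$$
\limsup_n\mathbb E_\vartheta\varphi_n\le\alpha\ \text{ at every null},\qquad \liminf_n\mathbb E_\vartheta\varphi_n\ge E_\mu\psi\ \text{ at every alternative}.
$$
The *free gain* $\Gamma_e(\psi)$ is the supremum of $\limsup_n\mathbb E_\vartheta\varphi_n-E_\mu\psi$ over all dominating sequences and all alternatives.

Without compliance data, the usual tests cannot be improved. This is the classical argument of Birnbaum (1955) and Stein (1956).

**Proposition 1.** *Suppose $\psi$ accepts exactly on a closed convex subset of $C[0,1]$. If $\varphi_n$ ignores $D$ and dominates $\psi_n$ at some baseline, then $\varphi_n-\psi_n\to0$ in probability under every $\vartheta$.*

*Proof.* Given in Section A.

The closest earlier work on the mathematical side concerns local optimality for a simple null hypothesis in finite dimensions (Isaacson, 1951; Brown and Marden, 1992). Our Lemma 4, and the differentiation step in Theorem 1, are versions of those arguments. Janssen (2000) showed that every test has power close to its level outside finitely many directions. Adding a component aimed at such a direction is the power enhancement idea of Fan et al. (2015); see also Kock and Preinerstorfer (2019). Their components have vanishing size and so do not affect contiguous alternatives. Ours have positive size, which has to be recovered elsewhere without any loss of power.

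Conditioning on a first-stage statistic is due to Moreira (2003). Tuvaandorj (2026) uses this principle to obtain similar tests with optimal weighted average power in general likelihood models. That criterion allows losses at some alternatives. Chernozhukov et al. (2009) prove an admissibility result for the Anderson–Rubin test in the linear IV model. There the structural coefficient is unrestricted, so a nonzero first stage does not bound the reduced form.

## 3 A Zero–One Law for the Free Gain

Assumptions 1 and 2 are in force from now on.

### 3.1 Quadratic Tests

**Definition 3.** The test $\psi$ is *quadratic* if $\psi=\mathbf 1\{q>0\}$ almost surely, where $q$ is a nonconstant random variable of the form
$$
q=q_0+\xi(\ell)+\sum_j\gamma_j\{\xi(h_j)^2-1\}, \tag{2}
$$
with $q_0\in\mathbb R$, $\ell\in L_2^0$, orthonormal $h_j\in L_2^0$, $\gamma_j\ge0$ and $\sum_j\gamma_j^2<\infty$.

The Wilcoxon, Cramér–von Mises and AD tests are quadratic. So is the trimmed AD test, based on $\int_\kappa^{1-\kappa}X(t)^2\{t(1-t)\}^{-1}dt$. By Theorem 3 of Lee et al. (2016) and contiguity, this is the limit of the simple BLRT.

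**Theorem 1.** *Let $\psi$ be quadratic and let $e$ be any baseline. If $\varphi_n$ dominates $\psi_n$ at $e$, then $\varphi_n-\psi_n\to0$ in probability under every $\vartheta$. In particular, $\Gamma_e(\psi)=0$.*

*Proof.* Given in Section B.

### 3.2 All Other Tests

**Theorem 2.** *Suppose $\psi$ is not quadratic, and let $\varepsilon>0$. There is a sequence $\varphi_n$ that dominates $\psi_n$ at every baseline, and an alternative at the baseline $e\equiv0$ for which*
$$
E_\mu\psi\le\alpha+\varepsilon,\qquad \lim_n\mathbb E_\vartheta\varphi_n\ge1-\varepsilon .
$$
*In particular, $\Gamma_0(\psi)\ge1-\alpha$.*

*Proof.* Given in Section C.

No smoothness, convexity or symmetry of $\psi$ is assumed. Together, the two theorems say that an ITT test is admissible over the collection of all baselines if and only if it is quadratic. If $\psi$ is unbiased, no gain can exceed $1-\alpha$, and so
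$$
\Gamma_0(\psi)=\begin{cases}0&\text{if $\psi$ is quadratic},\\ 1-\alpha&\text{otherwise.}\end{cases}
$$

**Corollary 1.** *Let $\psi$ reject for large values of the $L_p[0,1]$ norm of $X$, where $1\le p\le\infty$. Then $\Gamma_0(\psi)=0$ for $p=2$, and $\Gamma_0(\psi)=1-\alpha$ for every other $p$.*

By Proposition 1, none of these tests can be improved without $D$.

## 4 Two-Sided Noncompliance

### 4.1 Dominating the Kolmogorov–Smirnov Test

When $e\equiv0$, the number of treated units estimates $\lambda$ consistently. With always-takers present this estimate fails, and so does the general conclusion of Theorem 2.

**Remark 1.** If $e$ is bounded away from 0 and 1, some non-quadratic tests have $\Gamma_e(\psi)=0$. An example is given at the end of Section B.

The KS test can still be improved. Let $\hat e$ be the nearest-neighbor regression of $D$ on $Y$, computed from the first $\lfloor n^{1/3}\rfloor$ units with $\lfloor n^{1/6}\rfloor$ neighbors. Define the outcome-adjusted first stage
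$$
W_n=\sqrt{n_0n_1/n}\,\int\{d-\hat e(y)\}\,\mathrm d(\bar P_1-\bar P_0)(d,y).
$$

**Theorem 3.** *Let $\psi=\mathbf 1\{\|X\|_\infty>c\}$ be the level $\alpha$ KS test. Fix $\varepsilon>0$ and a positive continuous function $\underline e$ on $(0,1)$. There is a test $\varphi_n=\varphi(X_n,W_n)$, depending only on $\alpha$, $\varepsilon$ and $\underline e$, with the following properties at every baseline satisfying $\min(e,1-e)\ge\underline e$.*

*(a) At every null, $\mathbb E_\vartheta\varphi_n\to\alpha$.*

*(b) At every alternative, $\lim_n\mathbb E_\vartheta\varphi_n>E_\mu\psi$.*

*(c) At some alternative, $E_\mu\psi\le\alpha+\varepsilon$ and $\lim_n\mathbb E_\vartheta\varphi_n\ge1-\varepsilon$.*

*Hence $\Gamma_e(\psi)=1-\alpha$. Moreover, $\sup_x|\varphi(x,w)-\psi(x)|\to0$ as $|w|\to\infty$.*

*Proof.* Given in Section D.

The overlap condition allows $e$ to tend to 0 or 1 in the tails, as it does in the normal designs of Lee et al. (2016). No bound on $\lambda$ is assumed. The last statement says that the new test reverts to the KS test when the first stage is strong.

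The construction is explicit. If all of $X$ is held fixed except two Haar coefficients with disjoint supports, the KS acceptance region is a rectangle. We reject more often just inside its corners, and less often just outside the midpoints of its sides. The patches have width of order $1/(1+|W_n|)$. This helps unless the effect is much larger than the first stage suggests, and the Gaussian tail of the first stage makes that case too rare to cancel the gain.

### 4.2 The Full Binomial Likelihood Ratio Test

A knot $t$ splits the values of $(D,Y)$ into four cells $C$, according to $D$ and to whether $Y\le t$. Class proportions, which may depend on the knot, and four outcome distribution functions determine cell probabilities $Q_z^t(C)$ in each arm. The binomial log-likelihood of Lee et al. (2016) is the average of
$$
\sum_z n_z\sum_C\bar P_z(C)\log Q^t_z(C) \tag{3}
$$
over the knots $Y_{(j)}$, $\lceil n\kappa\rceil\le j\le\lceil n(1-\kappa)\rceil$, for a fixed $\kappa\in(0,1/2)$. The full BLRT statistic $T_n$ is twice the difference between its maximum and its maximum under the null hypothesis.

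**Theorem 4.** *Suppose $0<e<1$ almost everywhere, and let $\psi_n$ be the trimmed AD test. Under every $\vartheta$,*
$$
\liminf_n\mathbb P_\vartheta(T_n=0,\ \psi_n=1)>0 .
$$
*Consequently, a test that never rejects when $T_n=0$ does not dominate $\psi_n$ at $e$.*

*Proof.* Given in Section E.

The two versions of the BLRT are therefore not equivalent under weak instruments. Whether it is calibrated by the AD distribution or by the bootstrap, the full version asymptotically exceeds level $\alpha$ at some null or has less power than the simple version at some alternative.

## 5 Discussion

In the weak instrument model considered here, ignoring compliance is an admissible choice over all baselines exactly for quadratic tests. Compliance data can still raise the power of such a test at selected alternatives, but only at a cost elsewhere.

These are results about admissibility. The dominating tests are randomized, and their gain at a given alternative may be very small. The gains near $1-\alpha$ occur at oscillating or concentrated alternatives. We make no finite-sample claim. Positivity of the complier densities is used in the proof of Theorem 1. Finally, we have not characterized all admissible tests at a fixed two-sided baseline. When $e$ is bounded away from 0 and 1, that class is strictly larger than the quadratic class and excludes the KS test.

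---

# Supplementary Material

## A Preliminaries

Let $\mathbb Q_n$ be the law of $(Z_i,Y_i)_{i\le n}$ when $Y$ is uniform and independent of $Z$. Put
$$
U_n(d,t)=\sqrt{n_0n_1/n}\,(\bar P_1-\bar P_0)(D=d,\,Y\le t),\qquad \xi_n(h)=N^{-1/2}\sum_i(Z_i-\phi_1)h(Y_i).
$$
We write $\mathcal N$ for a standard normal variable and $\Pi_L=P(|\mathcal N|\le L)$.

**Lemma 1.** *Under any $\vartheta$ the following hold.*

*(a) $(U_n,X_n)\Rightarrow(U,X)$ in the uniform norm. Here $U$ is the Brownian bridge of the baseline law plus the drift $(2d-1)\int_0^ta_d$, and $X=U(0,\cdot)+U(1,\cdot)$.*

*(b) $(X_n,W_n)\Rightarrow(X,W)$, where $W\sim N(\nu,\sigma^2)$ is independent of $X$, and*
$$
\nu=\int\{(1-e)a_1+ea_0\},\qquad \sigma^2=\int e(1-e)\le\tfrac14 .
$$

*(c) The likelihood ratio of $(Z_i,Y_i)_{i\le n}$ with respect to $\mathbb Q_n$ has bounded second moment.*

*Proof.* Both arms converge to the baseline in total variation, and $\sqrt N(f_1-f_0)=(2d-1)a_d$. Apply the empirical central limit theorem under sequences (van der Vaart and Wellner, 1996, Section 2.8.3) in each arm. The index class consists of the indicators defining $U_n$ and the function $d-e(y)$. The pooled quantile function converges uniformly to the identity, which gives (a). The function $d-e(y)$ is uncorrelated with every function of $y$ under the baseline. This gives (b) with $e$ in place of $\hat e$.

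The units used for $\hat e$ contribute $O_P(n^{-1/6})$ to $W_n$. Their joint law is within $O(n^{-1/6})$ of a baseline sample in total variation. By the universal consistency theorem of Stone (1977), $\|\hat e-e\|\to0$ in probability. Given these units and all assignments, replacing $e$ by $\hat e$ changes the statistic by a variable with mean $\langle e-\hat e,\mu\rangle+o_P(1)$ and variance $O(\|\hat e-e\|^2)$. This proves (b).

In each arm the density of $Y$ is $1+O(n^{-1/2})$ uniformly. The second moment in (c) is therefore $\{1+O(n^{-1})\}^n$. ∎

**Lemma 2.** *Suppose that under $\mathbb P_n^0$ the outcome is independent of $Z$ and has density $1+O(n^{-1/2})$ uniformly. Suppose also that*
$$
\log(d\mathbb P_n^h/d\mathbb P_n^0)=\xi_n(h)-\|h\|^2/2+o_P(1) \tag{4}
$$
*for all $h$ in a set $\mathcal M\subset L_2^0$. Let $\varphi_n,\psi_n$ be tests. Every subsequence has a further subsequence along which their powers converge on $\mathcal M$ to $E_h\varphi^*$ and $E_h\psi^*$, for some tests $\varphi^*,\psi^*$. If $\varphi^*=\psi^*$ is an indicator, then along that subsequence $\varphi_n-\psi_n\to0$ in probability under every $\mathbb P_n^h$.*

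*Proof.* Take an orthonormal basis $(h_j)$ of $L_2^0$ consisting of bounded functions. By tightness, $(\varphi_n,\psi_n,(\xi_n(h_j))_j)$ converges under $\mathbb P_n^0$, along a subsequence, to some $(V,V',(\xi(h_j))_j)$. Since $\mathbb E\xi_n(h)^2\le2\|h\|^2$ for large $n$, the convergence holds jointly with any $\xi_n(h)$. Le Cam's third lemma gives the first claim, with $\varphi^*=E(V\mid X)$ and $\psi^*=E(V'\mid X)$. If these equal the same indicator, then $V=V'$. The second claim follows by contiguity. ∎

**Lemma 3.** *For every test $\varphi(X)$ there are tests $\tilde\varphi_n(X_n)$ such that $\mathbb E_\vartheta\tilde\varphi_n\to E_\mu\varphi$ for every baseline and every $\vartheta$.*

*Proof.* Choose continuous tests $\varphi^{(k)}\to\varphi$ in $L_2(P_0)$. By a diagonal argument, there is $k_n\to\infty$ such that for each $k$,
$$
\mathbb E_{\mathbb Q_n}\{\varphi^{(k_n)}(X_n)-\varphi^{(k)}(X_n)\}^2\to E_0(\varphi-\varphi^{(k)})^2 .
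$$
Put $\tilde\varphi_n=\varphi^{(k_n)}$. By Lemma 1(a,c) and the Cauchy–Schwarz inequality,
$$
\limsup_n|\mathbb E_\vartheta\tilde\varphi_n-E_\mu\varphi^{(k)}|\le C_\vartheta\|\varphi-\varphi^{(k)}\|_2 .
$$
Let $k\to\infty$. ∎

**Proof of Proposition 1.** For bounded $h\in L_2^0$ take $a_1=h_++1$, $a_0=h_-+1$ and $s=\phi_0h-a_1$. The outcome density in arm $z$ is then $1+N^{-1/2}(z-\phi_1)h$. So Lemma 2 applies to the data $(Z_i,Y_i)$, with $\mathbb P_n^0=\mathbb Q_n$. The limit $\varphi^*$ has size at most $\alpha$, and $E_h\varphi^*\ge E_h\psi$ for every bounded $h\neq0$.

The rejection region of $\psi$ is a countable union of open half-spaces. By integration by parts, each has the form $\{\xi(h)>b\}$ with $h$ bounded. For all $t>0$,
$$
E_0\big[(\varphi^*-\psi)e^{t(\xi(h)-b)}\big]\ge0 .
$$
As $t\to\infty$ the left side tends to $-\infty$, unless $\varphi^*=1$ almost surely on the half-space. Thus $\varphi^*\ge\psi$, and the size constraint gives $\varphi^*=\psi$. Likewise $\psi^*=\psi$. Lemmas 2 and 1(c) finish the proof. ∎

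## B Proof of Theorem 1

Fix $\vartheta=(s,a_0,a_1)$. We embed it in a family in which $D$ is asymptotically uninformative. Put $a=(1-e)a_1+ea_0$, which is positive. For bounded $h\in L_2^0$ define
$$
\vartheta(h)=\big(s+(\phi_0-d)(h-\mu),\ \ a-(1-e)h,\ \ a+eh\big).
$$
The three integrals in Assumption 2 all equal $\lambda+\int e(h-\mu)$. Let $\mathcal M$ be the set of $h$ for which the last two components are positive. It contains $\mu$ and every $h$ with $|h|\le a/2$. Also $\vartheta(\mu)=\vartheta$, the parameter $\vartheta(0)$ is a null, and the two complier components of $\vartheta(h)$ differ by $h$.

Substitution in (1) gives
$$
f_z^h-f_z^0=N^{-1/2}(z-\phi_1)\,p\,h .
$$
For large $n$ the ratio $p/f_z^0$ lies in $[0,2]$, and it tends to 1 in probability under $\vartheta(0)$. A second-order expansion of the logarithm therefore gives (4).

Take a subsequence as in Lemma 2 and put $\Delta=\varphi^*-\psi$. Domination gives $E_0\Delta\le0$, and $E_h\Delta\ge0$ for nonzero $h\in\mathcal M$. Suppose $h\ne0$ and $|h|\le Ca$ for some constant $C$. The smooth function
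$$
t\mapsto E_0\big[\Delta\exp\{t\xi(h)-t^2\|h\|^2/2\}\big]
$$
then has a local minimum at $t=0$, with value zero. Hence
$$
E_0\Delta=0,\qquad E_0[\Delta\,\xi(h)]=0,\qquad E_0[\Delta\{\xi(h)^2-\|h\|^2\}]\ge0. \tag{5}
$$
Such $h$ are dense in $L_2^0$. Indeed, as $a>0$, we may restrict any $h$ to $\{|h|\le Ca\}$ and subtract a multiple of $a$ to restore mean zero. So (5) holds on all of $L_2^0$.

By (2) and (5), $E_0[\Delta q]\ge0$. On the other hand $\Delta q\le0$ pointwise, because $\psi=\mathbf 1\{q>0\}$. Also $q\ne0$ almost surely, since given all the other coordinates it is a nonconstant polynomial in a suitable Gaussian coordinate. Hence $\varphi^*=\psi$. The same argument gives $\psi^*=\psi$. By Lemma 2, $\varphi_n-\psi_n\to0$ under $\vartheta(\mu)=\vartheta$. ∎

**The example in Remark 1.** Take bounded orthonormal $h_1,h_2\in L_2^0$, and let $\psi$ reject for large values of $\cosh\xi(h_1)+\cosh\xi(h_2)$. If $\psi$ were quadratic, its planar acceptance region would be a disc, by symmetry. This is impossible because $1+\cosh r>2\cosh(r/\sqrt2)$ for $r>0$.

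The test $\psi$ is the unique most powerful test against the uniform mixture of $\pm h_1,\pm h_2$. Use the family above at a null with $a\ge2\max_j\|h_j\|_\infty$. Domination forces $\varphi^*=\psi^*=\psi$, so $\varphi_n-\psi_n\to0$ at that null. When $e$ is bounded away from 0 and 1, all the sequences (1) are mutually contiguous. Hence $\Gamma_e(\psi)=0$.

## C Proofs of Theorem 2 and Corollary 1

### C.1 Finite-dimensional sections

Give $\mathbb R^m$ the standard normal measure, and write $E_\theta$ for expectation under $N(\theta,I)$. Let $\mathcal Q_m$ be the set of tests $\mathbf 1\{q>0\}$, where $q$ is a nonzero convex polynomial of degree at most two. This set is compact in $L_2$, because $q\mapsto\mathbf 1\{q>0\}$ is continuous on the unit sphere of polynomials.

For $0<\delta<1/2$, let $\mathcal U_{m,\delta}$ be the set of tests $\psi^*$ for which some test $\varphi^\circ$ satisfies
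$$
\delta\le\varphi^\circ\le1-\delta,\qquad E_0\varphi^\circ=E_0\psi^*,\qquad E_\theta(\varphi^\circ-\psi^*)\ge\delta|\theta|^2\ \text{ for }|\theta|\le\delta. \tag{6}
$$
These sets increase as $\delta$ decreases. They are closed in $L_2$, by weak compactness of the set of tests.

**Lemma 4.** *Every test $\psi^*\notin\mathcal Q_m$ belongs to some $\mathcal U_{m,\delta}$.*

*Proof.* Put $\Lambda(\varphi)=E_0[\varphi(u)(1,u,uu^{\mathrm T})]$, with the last component viewed in the space of symmetric matrices. Let $\mathcal K$ be the convex set of all such values. The point $\Lambda(1/2)$ is interior to $\mathcal K$, because the constant test $1/2$ does not maximize $E_0[\varphi q]$ for any nonzero polynomial $q$.

Suppose no point $\Lambda(\psi^*)+(0,0,S)$ with $S$ positive definite is interior to $\mathcal K$. By separation, there is a nonzero $q=q_0+q_1^{\mathrm T}u+u^{\mathrm T}Qu$ such that
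$$
E_0[\varphi q]\le E_0[\psi^*q]+\operatorname{tr}(QS)
$$
for all tests $\varphi$ and all such $S$. Then $Q$ is positive semidefinite and $\psi^*$ maximizes $E_0[\varphi q]$. So $\psi^*\in\mathcal Q_m$, a contradiction.

Some such point is therefore interior. It is a proper convex combination of $\Lambda(1/2)$ and a point of $\mathcal K$. Hence it equals $\Lambda(\varphi^\circ)$ for a test bounded away from 0 and 1. Now $E_\theta(\varphi^\circ-\psi^*)=\theta^{\mathrm T}S\theta/2+O(|\theta|^3)$, which gives (6) for small $\delta$. ∎

Let $V_k\subset L_2^0$ consist of the functions that are constant on dyadic intervals of length $2^{-k}$. Its dimension is $m=2^k-1$. Identify $X$ with the independent pair $(u,\tilde x)$, where $u\in\mathbb R^m$ holds the Haar coordinates in $V_k$ and $\tilde x$ holds the rest.

**Lemma 5.** *If $\psi$ is not quadratic, then $P_0\{\psi(\cdot,\tilde x)\in\mathcal Q_m\}\to0$ as $k\to\infty$.*

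*Proof.* We use two standard facts (Janson, 1997, Chapters 5 and 6). First, the variables (2), with constants allowed, form a closed convex cone in $L_2(P_0)$. Second, a Gaussian polynomial of degree at most two satisfies $\|q\|_4\le3\|q\|_2$. By Hölder's inequality it then satisfies $\|q\|_1\ge\|q\|_2/9$.

Regard a section $\psi(\cdot,\tilde x)$ as a function of $X$ through $u$. By martingale convergence, its squared distance from $\psi$ has mean $2\|\psi-E_0(\psi\mid u)\|_2^2\to0$. If the lemma fails, Markov's inequality gives, along a subsequence, sections $\psi_k=\mathbf 1\{q_k>0\}\in\mathcal Q_m$ with $\psi_k\to\psi$ in $L_2$.

Normalize $\|q_k\|_2=1$ and pass to a weak limit $q$, which lies in the cone. Then
$$
E_0[(2\psi-1)q]=\lim_kE_0|q_k|\ge1/9,
$$
so $q\ne0$. For every test $\varphi$,
$$
E_0[(\psi-\varphi)q]=\lim_kE_0[(\psi_k-\varphi)q_k]\ge0 .
$$
Hence $\psi=\mathbf 1\{q>0\}$. Since $0<\alpha<1$, the variable $q$ is nonconstant. So $\psi$ is quadratic, a contradiction. ∎

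### C.2 Completing the proof of Theorem 2

We may take $\varepsilon<1$, and it suffices to obtain power at least $1-5\varepsilon$.

*Step 1: constants.* By Lemmas 4 and 5, choose $k$ and then $\delta$ so that $\psi(\cdot,\tilde x)\in\mathcal U:=\mathcal U_{m,\delta}$ with $P_0$-probability greater than $1-\varepsilon$. Put $\lambda_0=2^{-k/2-1}\delta$. Choose $L$ with $\Pi_L\ge(1-\delta)/(1-\delta/2)$, and let
$$
b(\zeta)=\varepsilon+(1-\varepsilon)\mathbf 1\{|\zeta|\le L\}/\Pi_L,\qquad \bar b(\tau)=E\,b(\tau+\mathcal N).
$$
The function $\bar b$ is even and strictly decreasing in $|\tau|$. It satisfies $\bar b(0)=1$, $\bar b''(0)<0$ and $\bar b(\infty)=\varepsilon$. Choose a dyadic interval $I$ so short that $R=2\lambda_0|I|^{-1/2}$ satisfies $\bar b(R/4)\le2\varepsilon$.

For large $j$, let $h_j$ vanish outside $I$ and alternate between $\pm|I|^{-1/2}$ on its dyadic subintervals of length $2^{-j}$. Then $\|h_j\|=1$ and $h_j\perp V_{j-1}\supset V_k$. Write $\tilde x=(\zeta,x')$, where $\zeta=\xi(h_j)$ and $x'$ is the independent remainder. Let $\theta$ and $\tau$ be the means of $u$ and $\zeta$. Since $\int|\mu|\le2\lambda$,
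$$
\lambda\le\lambda_0\quad\text{implies}\quad|\theta|\le2^{k/2}\textstyle\int|\mu|\le\delta\quad\text{and}\quad|\tau|\le R. \tag{7}
$$

*Step 2: improving a member of $\mathcal U$.* For $\psi^*\in\mathcal U$ and $\varphi^\circ$ as in (6), put
$$
\varphi^*(u,\zeta)=1-\{1-\varphi^\circ(u)\}\,b(\zeta).
$$
This test has values in $[\delta/2,1-\varepsilon\delta]$ and the same size as $\psi^*$. For $|\theta|\le\delta$ and $|\tau|\le R$,
$$
E_{\theta,\tau}(\varphi^*-\psi^*)=E_\theta(\varphi^\circ-\psi^*)+E_\theta(1-\varphi^\circ)\{1-\bar b(\tau)\}\ge c_1(|\theta|^2+\tau^2). \tag{8}
$$
The constant $c_1>0$ does not depend on $\psi^*$ or $j$.

*Step 3: improving a nearby test.* Write $v=(u,\zeta)$ and $\beta=(\theta,\tau)$. Let $\psi'(v)$ be a test such that $G=\psi'-\psi^*$ has $\|G\|_2<\delta'$. Define
$$
G^\sharp(v)=E_0G+\sqrt{\pi/2}\sum_iE_0[Gv_i]\operatorname{sign}(v_i).
$$
Then $\|G^\sharp\|_\infty\le C_m\delta'$, and $G^\sharp-G$ is orthogonal to all affine functions. The likelihood ratio of $N(\beta,I)$ has squared distance $e^{|\beta|^2}-1-|\beta|^2$ from the affine functions. Therefore, on the range of (8),
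$$
|E_\beta(G^\sharp-G)|\le(C_m+1)\delta'\,(e^{|\beta|^2}-1-|\beta|^2)^{1/2}\le C\delta'|\beta|^2 .
$$
Fix $\delta'$ so that $C\delta'\le c_1$ and $C_m\delta'\le\varepsilon\delta/2$. Then $\varphi^*+G^\sharp$ is a test with the same size as $\psi'$. Its power is at least that of $\psi'$ for $|\theta|\le\delta$ and $|\tau|\le R$. At $(0,R/4)$ its power is at least $1-3\varepsilon$.

*Step 4: assembling the sections.* Let $\bar\psi=E_0(\psi\mid u,x')$. Since $h_j\perp V_{j-1}$, martingale convergence gives $\|\psi-\bar\psi\|_2\to0$ as $j\to\infty$. So the sections $\psi(\cdot,\zeta,x')$ and $\psi(\cdot,\cdot,x')$ are both within $o_P(1)$ of $\bar\psi(\cdot,x')$ in $L_2$. Also $E_{Rh_j/4}\bar\psi=\alpha$, so $E_{Rh_j/4}\psi\to\alpha$.

Fix $j$ so large that $E_{Rh_j/4}\psi\le\alpha+\varepsilon$ and that, with $P_0$-probability at least $1-2\varepsilon$, the section $\psi(\cdot,\cdot,x')$ is at distance less than $\delta'$ from $\mathcal U$. For such $x'$, take the first $\psi^*$ within that distance in a fixed countable dense subset of $\mathcal U$, and replace the section as in Step 3. Leave the other sections unchanged. This defines a measurable test $\varphi(X)$.

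Conditioning on $x'$ and using (7), we obtain
$$
E_0\varphi=\alpha,\qquad E_\mu\varphi\ge E_\mu\psi\ \text{ when }\lambda\le\lambda_0,\qquad E_{Rh_j/4}\varphi\ge1-5\varepsilon .
$$

*Step 5: using the compliance data.* Put $\hat\lambda=\sqrt{n_0n_1/n}\,\bar P_1(D=1)$. In probability, $\hat\lambda\to\lambda$ if $e=0$ almost everywhere, and $\hat\lambda\to\infty$ otherwise. Let $\omega$ be continuous with values in $[0,1]$, equal to 1 on $[0,\lambda_0/2]$ and to 0 on $[\lambda_0,\infty)$. With $\tilde\varphi_n$ from Lemma 3, define
$$
\varphi_n=\omega(\hat\lambda)\tilde\varphi_n+\{1-\omega(\hat\lambda)\}\psi_n .
$$
This sequence dominates $\psi_n$ at every baseline. Finally take $e\equiv0$, $\mu=Rh_j/4$, $a_1=\mu_++\lambda_0/4$, $a_0=\mu_-+\lambda_0/4$ and $s=-\lambda_0/2$. Then $\lambda=\lambda_0/2$, so the limiting power of $\varphi_n$ is at least $1-5\varepsilon$. ∎

### C.3 Proof of Corollary 1

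These tests are unbiased by Anderson's inequality, and the test with $p=2$ is quadratic. Suppose the $L_p$ test is quadratic. Take two Haar coordinates with disjoint supports of equal length. Almost every section in these coordinates lies in $\mathcal Q_2$. The zero path is in the support of the remaining part of $X$, so such sections approach the section through zero. As $\mathcal Q_2$ is closed, that section is also in $\mathcal Q_2$. Its acceptance region is a planar $\ell_p$ ball, which is an ellipse only if $p=2$. ∎

## D Proof of Theorem 3

### D.1 A planar lemma

Let $\mathcal S=[-1,1]^2$.

**Lemma 6.** *For any $K,L_0>0$ there are $b_0\in(0,1/4]$ and an almost everywhere continuous function $J(v,w)$ on $\mathbb R^2\times\mathbb R$ with the following properties.*

*(i) $|J|\le1/2$, and $\sup_v|J(v,w)|\to0$ as $|w|\to\infty$. Also $J\ge0$ for $v\in\mathcal S$, $J\le0$ for $v\notin\mathcal S$, and $J=0$ for $v\notin2\mathcal S$.*

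*(ii) $J\ge b_0$ for $v\in\mathcal S$ and $|w|\le L_0$.*

*(iii) $\int J(v,w)\,dv=0$ for every $w$.*

*(iv) If $W\sim N(\nu,\sigma^2)$ with $\sigma\le1/2$, and $0<|\beta|_1\le K\nu$, then $E\int J(v,W)e^{\beta\cdot v}dv>0$.*

*Proof.* For $0<\eta\le1/4$, consider open axis-parallel squares of side $2\eta$. Let $J_\eta$ equal $+1$ on the four squares centered at $(\pm(1-\eta),\pm(1-\eta))$. Let it equal $-1$ on the four squares centered at $(\pm(1+\eta),0)$ and $(0,\pm(1+\eta))$, and 0 elsewhere. Then
$$
\int J_\eta e^{\beta\cdot v}dv=4\eta^2M\,(4C_1C_2-2\tilde C_1-2\tilde C_2),
$$
where $C_j=\cosh\{(1-\eta)\beta_j\}$, $\tilde C_j=\cosh\{(1+\eta)\beta_j\}$ and
$$
M=\prod_j\frac{\sinh\eta\beta_j}{\eta\beta_j}\in[1,e^{\eta|\beta|_1}].
$$
Since $C_1C_2\ge C_1+C_2-1$, the factor in parentheses is at least $\sum_j\{4(C_j-1)-2(\tilde C_j-1)\}$. The derivative of $\log(\sinh x/x)$ lies in $[0,1]$ for $x>0$. Using $\cosh x-1=2\sinh^2(x/2)$, we get
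$$
C_j-1\ge(1-\eta)^2e^{-\eta|\beta_j|}(\cosh\beta_j-1),\qquad \tilde C_j-1\le(1+\eta)^2e^{\eta|\beta_j|}(\cosh\beta_j-1).
$$
Put $\Sigma=\sum_j(\cosh\beta_j-1)\ge|\beta|_2^2/2$ and $t=\eta(|\beta|_1+4)$. These bounds give
$$
\int J_\eta e^{\beta\cdot v}dv\ge8\eta^2\Sigma\,(2e^{-t}-e^{2t})\ge8\eta^2\Sigma\,(1-4te^{2t}). \tag{9}
$$

Now let
$$
\eta(w)=\frac{\gamma}{(K+4)(1+|w|)},
$$
where $\gamma\in(0,1]$ is chosen below. Write $W=\nu+\sigma\mathcal N$ and $\rho=1+|\mathcal N|/2$. Then
$$
\rho^{-1}\le\frac{\eta(W)}{\eta(\nu)}=\frac{1+\nu}{1+|W|}\le\rho .
$$
If $|\beta|_1\le K\nu$, it follows that $t\le\gamma\rho$ when $\eta=\eta(W)$. Jensen's inequality gives $E\rho^{-3}>1/3$. Choose $\gamma$ so that $4\gamma E[\rho^4e^{2\gamma\rho}]\le1/12$. By (9),
$$
E\Big[\eta(W)\int J_{\eta(W)}e^{\beta\cdot v}dv\Big]\ge8\eta(\nu)^3\Sigma\,\big(E\rho^{-3}-4\gamma E[\rho^4e^{2\gamma\rho}]\big)\ge\eta(\nu)^3|\beta|_2^2. \tag{10}
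$$

Next let $J_*=\mathbf 1_{\mathcal S}-\frac13\mathbf 1_{2\mathcal S\setminus\mathcal S}$. This function is even and has integral zero. Hence, for $|\beta|_1\le K\nu$,
$$
\Big|\int J_*e^{\beta\cdot v}dv\Big|=\Big|\int J_*\{\cosh(\beta\cdot v)-1\}dv\Big|\le32|\beta|_2^2e^{2K\nu}.
$$
Also $P(|W|\le L_0)\le\exp\{-2(\nu-L_0)_+^2\}$. We can therefore choose $b_0\in(0,1/4]$ such that
$$
32b_0e^{2K\nu}P(|W|\le L_0)\le\eta(\nu)^3/2\qquad\text{for all }\nu\ge0,\ \sigma\le1/2 .
$$
Define
$$
J(v,w)=\eta(w)J_{\eta(w)}(v)+b_0\mathbf 1\{|w|\le L_0\}J_*(v).
$$
Properties (i)–(iii) hold by construction. By (10), the expectation in (iv) is at least $\eta(\nu)^3|\beta|_2^2/2$. ∎

### D.2 Improving the KS test on two intervals

For a closed interval $I_j\subset(0,1)$, let $h_j$ equal $|I_j|^{-1/2}$ on its left half, $-|I_j|^{-1/2}$ on its right half, and 0 elsewhere. The tent function $g_j(t)=\int_0^th_j$ has height $|I_j|^{1/2}/2$.

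Take disjoint $I_1,I_2$ and write a path as
$$
x=\tilde x+u_1g_1+u_2g_2,\qquad u_j=\int h_j\,dx .
$$
Each $u_j$ is a linear combination of three values of $x$. Under the limit law, $\tilde x$, $u$ and $W$ are independent, and $u\sim N(\theta,I)$ with $\theta_j=\langle h_j,\mu\rangle$.

Suppose $|\tilde x|<c$ outside the interiors of $I_1$ and $I_2$. Then $\|x\|_\infty\le c$ exactly when
$$
\sup_{I_j^\circ}\frac{-c-\tilde x}{g_j}\le u_j\le\inf_{I_j^\circ}\frac{c-\tilde x}{g_j},\qquad j=1,2. \tag{11}
$$
These endpoints are finite and continuous in $\tilde x$. Let $\mathcal G$ be the set of such $\tilde x$ for which the rectangle (11) has nonempty interior. It is open and contains zero, so it has positive probability under every $P_\mu$.

For $\tilde x\in\mathcal G$, let $o$ be the center of the rectangle and $r_1,r_2$ its half-widths. Put $v_j=(u_j-o_j)/r_j$, and let $R$ be the maximum of $|u|$ over $v\in2\mathcal S$. Let $e_*$ be the minimum of $\underline e$ on $I_1\cup I_2$. Take $J$ from Lemma 6 with $K=2c/(e_*\min_j|I_j|)$ and any $L_0$, and define
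$$
\varphi^\circ(x,w)=\psi(x)+\mathbf 1\{\tilde x\in\mathcal G\}\,e^{(|u|^2-R^2)/2}J(v,w). \tag{12}
$$
By (i), this is a test. With $\beta_j=r_j\theta_j$, a change of variables gives, on $\mathcal G$,
$$
E(\varphi^\circ-\psi\mid\tilde x)=\frac{r_1r_2}{2\pi}\,e^{\theta\cdot o-|\theta|^2/2-R^2/2}\ E\int J(v,W)e^{\beta\cdot v}dv. \tag{13}
$$
Evaluating (11) at the midpoint of $I_j$ shows that $r_j\le2c|I_j|^{-1/2}$. Hence, by Lemma 1(b),
$$
|\beta|_1\le\frac{2c}{\min_j|I_j|}\int_{I_1\cup I_2}(a_0+a_1)\le K\nu .
$$
This inequality is where the first stage bounds the ITT effect. By (iii) and (iv), expression (13) is zero if $\theta=0$ and positive otherwise. So $\varphi^\circ$ has size $\alpha$ at every null and at least the power of $\psi$ at every alternative. The improvement is strict whenever $\theta\ne0$.

The function $\varphi^\circ$ can be discontinuous only in the following cases:

- the maximum of $|x|$ equals $c$, either overall or outside $I_1^\circ\cup I_2^\circ$;
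- some $u_j$ equals both of its endpoints in (11);
- $J$ is discontinuous at $(v,w)$.

Each case has probability zero, because these maxima have continuous distributions and $(u,W)$ has a density given $\tilde x$. By Lemma 1(b), the power of $\varphi^\circ(X_n,W_n)$ converges to that of $\varphi^\circ(X,W)$.

### D.3 Obtaining a large gain

Fix $I_1,I_2$ and a point $t_0\in(0,1)$ outside them. Choose constants in the following order.

1. Choose $L_0$ so that $P(|W|>L_0)\le\varepsilon$ whenever $0\le\nu\le1$ and $\sigma\le1/2$. This fixes $b_0$ and $\varphi^\circ$.
2. The radius $R$ is a function of the path on $I_1\cup I_2$. Choose $R_0$, not an atom of $R$, so that $R$ is defined and exceeds $R_0$ with $P_0$-probability at most $\varepsilon$.
3. Choose $L_1$ with $\Pi_{L_1}\ge1-b_0e^{-R_0^2/2}$.
4. Choose $L_2>L_1$ so that $P(L_1<|L_2/2+\mathcal N|\le L_2)\ge1-\varepsilon$.

Let $I_3$ be a short interval centered at $t_0$, disjoint from $I_1\cup I_2$. Put $\zeta=\int h_3\,dx$ and $x'=x-\zeta g_3$. Let $F$ be the event that
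$$
\tilde x\in\mathcal G,\qquad R\le R_0,\qquad|w|\le L_0,\qquad|\zeta|\le L_2,\qquad\max_{I_3}|x'|<c-L_2\|g_3\|_\infty .
$$
Set $\varphi^+=\varphi^\circ$ outside $F$. On $F$, set
$$
1-\varphi^+=(1-\varphi^\circ)\,\frac{\Pi_{L_2}}{\Pi_{L_1}}\,\mathbf 1\{|\zeta|\le L_1\}.
$$
By (i) and (ii), $1-\varphi^\circ\le1-b_0e^{-R_0^2/2}$ on $F$. So $\varphi^+$ is a test. The new boundaries have probability zero, so it is almost surely continuous.

Under the last two conditions defining $F$, we have $|x|<c$ on $I_3$. Neither $\varphi^\circ$ nor the other conditions then depend on $\zeta$. Given $(x',W)$, the change in rejection probability is therefore a nonnegative multiple of
$$
\frac{P(|\zeta|\le L_2)}{\Pi_{L_2}}-\frac{P(|\zeta|\le L_1)}{\Pi_{L_1}} .
$$
If $\zeta$ has mean $\tau$, then
$$
P(|\zeta|\le L)/\Pi_L=e^{-\tau^2/2}E(\cosh\tau\mathcal N\mid|\mathcal N|\le L).
$$
This is nondecreasing in $L$, and constant when $\tau=0$. Thus $\varphi^+$ has size $\alpha$ and at least the power of $\varphi^\circ$.

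Now take $\mu=L_2h_3/2$, $a_1=\mu_++1/4$, $a_0=\mu_-+1/4$ and $s=-\lambda$, and let $I_3$ shrink to $t_0$. The drift $L_2g_3/2$ vanishes on $I_1\cup I_2$ and tends to zero uniformly. So $E_\mu\psi\to\alpha$, and eventually $\nu\le2\lambda\le1$.

If $\varphi^+<1$, then almost surely $\tilde x\in\mathcal G$, and in particular $|X(t_0)|<c$. In addition, one of the following must occur:

- $|W|>L_0$;
- $R>R_0$;
- $|\zeta|\notin(L_1,L_2]$;
- $\max_{I_3}|x'|+L_2\|g_3\|_\infty\ge c>|X(t_0)|$.

The first three events each have probability at most $\varepsilon$. The probability of the fourth tends to zero, since its two outer terms both converge in probability to $|B(t_0)|$. For $I_3$ short enough, the power of $\varphi^+$ at this alternative is at least $1-4\varepsilon$, while $E_\mu\psi\le\alpha+\varepsilon$. None of these choices depends on the baseline except through $\underline e$.

### D.4 Completing the proof

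Enumerate the closed subintervals of $(0,1)$ with rational endpoints. Let $\varphi^\circ_k$ be the test (12) with $I_1$ the $k$th interval, any disjoint $I_2$, and $L_0=1$. Put
$$
\varphi=(1-\varepsilon)\varphi^++\varepsilon\sum_{k\ge1}2^{-k}\varphi^\circ_k .
$$
Each component is almost surely continuous, has size $\alpha$, and has at least the power of $\psi$. This gives (a).

If $\mu$ is orthogonal to the Haar functions of all these intervals, then $\int_0^t\mu$ is affine, and so $\mu=0$. Hence at every alternative some $\varphi_k^\circ$ is strictly more powerful than $\psi$, which gives (b).

Section D.3 gives (c), after replacing $\varepsilon$ by $\varepsilon/5$. Since the KS test is unbiased, $\Gamma_e(\psi)=1-\alpha$. The last assertion of the theorem follows from Lemma 6(i) and dominated convergence, because $F$ requires $|w|\le L_0$. ∎

## E Proof of Theorem 4

Let $\bar P$ be the pooled empirical law. Suppose that at every knot,
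$$
(\bar P_1-\bar P_0)(C)<0\ \text{ for both treated cells},\qquad(\bar P_1-\bar P_0)(C)>0\ \text{ for both untreated cells}. \tag{14}
$$
For every value of the parameters, $Q_1^t-Q_0^t$ is nonnegative on the treated cells and nonpositive on the untreated cells. By $\log x\le x-1$,
$$
\sum_zn_z\sum_C\bar P_z(C)\log\frac{Q_z^t(C)}{\bar P(C)}\le\frac{n_0n_1}{n}\sum_C\frac{(\bar P_1-\bar P_0)(C)\,(Q_1^t-Q_0^t)(C)}{\bar P(C)}\le0 .
$$
The value $Q_0^t=Q_1^t=\bar P$ is attained at all knots simultaneously. To attain it, take no compliers, and use the pooled distributions of treated and untreated units for always-takers and never-takers. This fit belongs to the null parameter space of Lee et al. (2016). So (14) implies $T_n=0$.

Consider the set $\mathcal O$ of paths $U$ with two properties. First, the four strict inequalities corresponding to (14) hold for every $t\in[\kappa/2,1-\kappa/2]$. Second, the trimmed AD statistic of $U(0,\cdot)+U(1,\cdot)$ exceeds its critical value. This set is open. By Lemma 1(a), it suffices to show that it meets the support of $U$.

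That support contains the drift plus every function
$$
(d,t)\mapsto\int_0^tp(d,y)k(d,y)\,dy,\qquad k\text{ bounded},\quad\sum_d\int pk=0 .
$$
Take $k(1,\cdot)=-1/\int e$. Take $k(0,\cdot)$ positive and constant on each half of $[0,1]$, with $\int(1-e)k(0,\cdot)=1$. Choose its two values so that $\sum_d\int_0^{1/2}pk\ne0$. Since $0<e<1$, the drift plus a large multiple of this function lies in $\mathcal O$. This proves the first claim.

If $\varphi_n=0$ whenever $T_n=0$, then $\varphi_n-\psi_n$ does not tend to zero in probability. The trimmed AD test is quadratic, so by Theorem 1, $\varphi_n$ does not dominate $\psi_n$. ∎
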